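# Backward-Stable Updates for Spherical Losses and Rotation-Equivariant Optimizers in Amortized Time Independent of the Output Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Vincent, de Brébisson and Bouthillier showed that a $D\times d$ output layer can be trained on sparse targets, under a spherical loss such as squared error, in $O(d^2)$ arithmetic operations per example. They store the weights as a product $W=VU$. The factor $U$ degenerates, however, and is repaired by passes over all $D$ rows. We show that, for squared error with a constant effective step size, these repairs make the amortized cost linear in $D$ again.

We then remove the dependence on $D$ in finite precision. We give a randomized data structure for a $D\times n$ matrix $X$ that reads or writes a row, multiplies a vector by $X^TX$, and replaces $X$ by $XA$. Each of these takes $O(n^2)$ amortized operations on words of logarithmic length when $A$ can be applied to a vector in time $O(n)$. A general $A$ costs $O(n^{2.81})$. The multipliers may be singular or expanding, and no condition number is assumed. With high probability every update is correct up to an inverse-polynomial perturbation of $X$, as long as the multipliers and the computed matrix have polynomially bounded norms.

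Under the same boundedness condition, spherical losses with $K$-sparse targets can be trained backward stably in $O(Kd^2)$ amortized word operations per example. Independence of $D$ extends to rotation-equivariant optimizers, including momentum and Muon.

## 1 Introduction

Language models and recommenders predict a few items out of a very large set. Their targets are sparse, but the gradient of the output weights is dense, so one training example changes all $Dd$ weights. Vincent et al. [1, 2] found a way around this for the *spherical* losses, which see the non-target outputs only through their sum and their squared norm. For these losses a gradient step applies one common map to all non-target rows, and that map can be recorded instead of executed.

The same situation arises in many algorithms: a tall matrix is repeatedly multiplied by small matrices, while a few of its rows are read and changed. Existing techniques are of two kinds.

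- *One shared change of basis.* The matrix is stored as $VU$, and rows are written through $U^{-1}$. This is the method of [1, 2]. It also appears in SVD updating [3, 4], accelerated coordinate descent [5] and sketched Newton methods [6]. It needs $U$ to be well conditioned. Lee and Sidford [5] analyze the stability of their particular method, and the general remedies in [1, 2, 4] modify all of $V$. Finite-precision guarantees for dynamic matrix formulas [7] also depend on condition numbers.
- *Inverse-free bookkeeping.* Rows can be grouped by the time of their last change, as in the logarithmic method [8], or products over time intervals can be precomputed [9, 10]. The overhead grows with the problem size, logarithmically or like the inverse Ackermann function. These methods also do nothing to control the magnitude of the products, which matters once a step can expand some direction.

We give an algorithm that is backward stable with no conditioning assumption, and whose amortized number of word operations depends neither on $D$ nor on the length of training (Theorem 4). It is randomized, uses words of logarithmic length, and requires the norms along the computed run to be polynomially bounded. We know of no earlier method with this guarantee. For a fixed number of long vectors, it performs scaling, copying, linear combinations, inner products and coordinate access in *constant* amortized time.

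Two ideas do most of the work. A tiny random perturbation of the stored rows forces all the products we need to be bounded. And when a product becomes nearly singular, the older rows have been flattened into a hyperplane, so they can be handed to a structure of smaller dimension. This can happen to a row only as many times as there are columns.

Because arbitrary multipliers are allowed, the result goes beyond plain gradient descent. Section 3.6 applies it to optimizers that commute with rotations of the non-target rows. These include Muon [11] and one-sided spectral updates of the kind recently proposed for embeddings and output layers [12].

## 2 The problem

### 2.1 Definitions and setup

**Notation.** Norms are Euclidean for vectors and spectral for matrices. The smallest singular value of a tall or square matrix is $\sigma_{\min}$. Rows of matrices are treated as row vectors.

**Output layer.** The last hidden layer is $h\in\mathbb R^d$, the output is $o=Wh\in\mathbb R^D$, and the target $y$ has at most $K\ge1$ nonzero entries. For $L=\|o-y\|^2$ and learning rate $\eta$, the backpropagated gradient and the update are

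$$\nabla_h=2(W^TWh-W^Ty),\qquad W\leftarrow W(I-2\eta hh^T)+2\eta yh^T. \tag{1}$$

**Operations.** We will maintain a matrix $X\in\mathbb R^{D\times n}$ under two queries and two updates, which suffice for (1):

- $\mathrm{Get}(c)$ returns row $c$.
- $\mathrm{Gram}(v)$ returns $X^TXv$.
- $\mathrm{Set}(c,x)$ replaces row $c$ by $x$.
- $\mathrm{Mult}(A)$ replaces $X$ by $XA$, where $A$ is $n\times n$.

A multiplier is *light* if it is given in a form that lets us compute $xA$ exactly in $O(n)$ operations. The identity plus a rank-one matrix is an example.

**Machine model.** Let $\Lambda\ge\max(2^{10},D,n)$ be a power of two that exceeds the number of updates. We use a word RAM with $\Theta(\log\Lambda)$-bit words and access to random words. A number is *short* if it is an integer multiple of $\Lambda^{-C}$ of modulus at most $\Lambda^C$, for a constant $C$. All inputs are short. A product of a constant number of matrices with short entries has short entries, for a larger constant, and is computed exactly. Strassen's algorithm [13] multiplies two such $n\times n$ matrices in $O(n^{2.81})$ word operations.

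**Correctness.** After $t$ updates the data structure will *represent* a matrix $X_t$. Let $X_t^*$ be the result of applying update $t$ exactly to $X_{t-1}$, and let $X_0^*$ be the input matrix. We require that queries be answered exactly for $X_t$, and that

$$\|X_t-X_t^*\|\le 1/\Lambda. \tag{2}$$

This is normwise backward stability, step by step. It is the kind of guarantee obtained by storing $X$ explicitly and rounding it after each update. As in [14], we allow a constant factor more bits than the explicit method would use.

We say that the run *overflows* at time $t$ if $\|X_t^*\|>\Lambda$, or if update $t$ has a multiplier with $\|A\|>\Lambda$. Overflow refers to the computed run. A process that blows up under tiny perturbations may overflow even if its unperturbed trajectory is bounded.

### 2.2 The easy part: exact arithmetic with invertible multipliers

With exact real numbers, store $X=VU$ together with $U^{-1}$ and the Gram matrix, as in [1]. Multiplication changes only the small matrices, and writing $x$ into row $c$ stores $xU^{-1}$ in $V$. For invertible rank-one modifications of the identity, everything costs $O(n^2)$.

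### 2.3 The hard part: the shared factor degenerates

The stabilization procedure of [1] starts from $U=I$ and inspects $U$ every $n_{\rm check}$ steps. Each singular value outside a range $[\sigma_{\rm low},\sigma_{\rm high}]$ containing 1 is reset to 1. A reset is compensated by a rank-one update of $V$, at cost $\Theta(Dd)$.

**Proposition 1.** *Apply this procedure to (1), with $0<\gamma\le2\eta\|h\|^2\le1/2$ at every step. If $T$ is a multiple of $n_{\rm check}$, the number of resets in $T$ steps is at least*

$$\frac{\gamma T-d\ln(1/\sigma_{\rm low})}{n_{\rm check}\ln2+\ln(1/\sigma_{\rm low})}.$$

*Proof.* A step multiplies $|\det U|$ by $1-2\eta\|h\|^2\le e^{-\gamma}$, and divides $\sigma_{\min}(U)$ by at most 2. At an inspection every singular value is therefore at least $2^{-n_{\rm check}}\sigma_{\rm low}$. So a reset multiplies $|\det U|$ by at most $2^{n_{\rm check}}/\sigma_{\rm low}$. After an inspection, $|\det U|\ge\sigma_{\rm low}^d$. Taking logarithms gives the bound. ∎

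For fixed $\gamma$ and fixed stabilization parameters, a long run thus costs $\Omega(Dd)$ per example, whatever the data. Lowering $\sigma_{\rm low}$ to $2^{-b}$ weakens this bound only by a factor $O(b)$. The constant can be small, which is consistent with the speedups measured in [1].

The procedure also does not handle singular multipliers. Expanding multipliers cause a separate problem: they amplify any discrepancy between the maintained Gram matrix and the rows.

## 3 A stable algorithm whose cost does not depend on $D$

Throughout,

$$\Gamma=\Lambda^{16},\qquad\delta=\Gamma^{-20}.$$

We write $\lfloor M\rfloor$ for $M$ with every entry rounded down to a multiple of $\delta$. If $M$ has at most $n$ rows and columns, this changes it by at most $n\delta$ in norm.

### 3.1 Keeping products bounded by dithering

To *dither* a matrix at scale $\theta$, we round it and add to each entry an independent uniform element of $\{0,\delta,\dots,\theta-\delta\}$. No entry moves by more than $\theta$.

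**Lemma 2.**

*(a) Dither at scale $\Lambda^{-3}$ a matrix with $n$ columns, at most $\Lambda$ rows and norm at most $2\Lambda$. With probability at least $1-\Lambda^{-3}$, every submatrix formed by $2n$ or more of its rows has $\sigma_{\min}\ge\Lambda^{-14}$.*

*(b) Dither at scale $\Gamma^{-8}$ an $n\times r$ matrix, where $1\le r\le n$. With probability at least $1-\Gamma^{-1}$, the result has $\sigma_{\min}\ge\Gamma^{-10}$.*

The proof is in Appendix A. The lemma is an elementary combination of smoothed analysis [15] with the union bound used for erasure-robust frames [16].

Part (a) is used as follows. Suppose $V$ consists of at least $2n$ surviving rows of a dithered matrix, and $VP$ is a submatrix of $X$ with $\|X\|\le2\Lambda$. Then

$$\|P\|\le\|VP\|/\sigma_{\min}(V)\le2\Lambda^{15}. \tag{3}$$

This holds whichever rows have been overwritten, and however many multipliers have gone into $P$.

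### 3.2 Recent rows: a constant number of levels

If $D<3n$, we store $X$ explicitly and round it after each update. Otherwise let

$$f=\lceil n^{1/6}\rceil+1,\qquad\tau_j=nf^{j-1},\qquad m_j=3\tau_j,$$

and let $k$ be the largest $j\le31$ with $m_1+\dots+m_j\le D$. Note that $\tau_{31}\ge n^6$.

The rows are partitioned into levels $0,\dots,k$ and an *archive*. The archive is used only when $k=31$. Level $j$ stores a matrix of rows $V_j$ and, if $j\ge1$, an $n\times n$ matrix $U_j$. It represents the rows

$$V_jP_j,\qquad\text{where } P_j=U_jU_{j-1}\cdots U_1,\quad P_0=I.$$

Newly written rows go to level 0. Level $j\ge1$ is rebuilt every $\tau_j$ updates. It is kept large enough that $2n$ of its rows survive until the next rebuild, so (3) always applies to $P_j$.

### 3.3 Old rows: the archive

Adding more levels would bring back a logarithmic factor. We instead store the remaining rows in *blocks*. Block $i$ has stored rows $Z_i$ and an $n\times n$ matrix $M_i$, and it represents $Z_iM_iP_k$. Periodically, all the $M_i$ must be multiplied by a common matrix without being visited. The next lemma does this.

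Consider a collection of *items*, each an $n\times n$ matrix $M_i$. In one *round*, some items are removed. Then a matrix $A=\lfloor A\rfloor$ is given, with

$$\|A\|\le\Gamma\quad\text{and}\quad\|M_iA\|\le\Gamma\ \text{ for every remaining item.} \tag{4}$$

Each remaining item has *target* $M_iA$. At most one new item is added, with target $I$.

**Lemma 3.** *For up to $\Lambda$ rounds, the items can be maintained as exact products $M_i=Y_iR_{g(i)}$ of $n\times n$ matrices with short entries. The algorithm dithers each item at most $5n^2$ times, as in Lemma 2(b). If all these ditherings succeed, then:*

1. *after each round, every $M_i$ is within $\Gamma^{-1}$ of its target;*
2. *there are $O(n^2)$ matrices $R_g$, and each pair $(Y_i,g(i))$ changes $O(n^2)$ times in total;*
3. *a round takes $O(n^8)$ amortized word operations, and the memory is $O(n^2)$ words per item plus $O(n^4)$.*

The proof, which contains the dimension-reduction argument, is in Appendix B. The high power of $n$ is harmless because rounds will be at least $n^6$ updates apart.

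### 3.4 Bookkeeping: an exact Gram matrix

We keep the following matrices exactly:

$$Q_j=V_j^TV_j\ \ (j\ge1),\qquad G_i=Z_i^TZ_i,\qquad F_g=\sum_{g(i)=g}Y_i^TG_iY_i,\qquad Q_*=\sum_gR_g^TF_gR_g.$$

The represented matrix then satisfies

$$X^TX=V_0^TV_0+\sum_{j=1}^kP_j^TQ_jP_j+P_k^TQ_*P_k. \tag{5}$$

When a stored row $x$ leaves level $j\ge1$, we subtract $x^Tx$ from $Q_j$. When it leaves block $i$, we subtract the outer squares of $x$, $xY_i$ and $xY_iR_{g(i)}$ from $G_i$, $F_{g(i)}$ and $Q_*$ respectively. Both cases cost $O(n^2)$. Every product here has a bounded number of factors, so no rounding is needed and the Gram matrix cannot drift away from the rows.

### 3.5 Putting the pieces together: the algorithm and its guarantee

**Algorithm 1.**

| Operation | Action | Cost before any rebuild |
|---|---|---|
| $\mathrm{Get}(c)$ | Multiply the stored row by its at most $k+2$ factors. | $O(n^2)$ |
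| $\mathrm{Gram}(v)$ | Apply (5) to $v$, one factor at a time. | $O(n^2)$ |
| $\mathrm{Set}(c,x)$ | Remove row $c$ from its level or block, and store $x$ in level 0. | $O(n^2)$ |
| $\mathrm{Mult}(A)$ | $V_0\leftarrow\lfloor V_0A\rfloor$ and $U_1\leftarrow\lfloor U_1A\rfloor$. | $O(n^2)$ if $A$ is light, otherwise $O(n^{2.81})$ |

After update $t$, if $\tau_1$ divides $t$, let $j\le k$ be the largest index for which $\tau_j$ divides $t$. Perform a *rebuild of order $j$*:

1. If $j=31$, dissolve every block with fewer than $2n$ rows. Collect the represented rows of these blocks and of levels $0,\dots,j$ into a *pool*. Dither the pool at scale $\Lambda^{-3}$.
2. Give $m_i$ rows of the pool to level $i$, for $i=1,\dots,j$. If $j=31$ and at least $2n$ rows remain, they form a new block. Otherwise the remaining rows join level $j$.
3. If $j<k$, set $U_{j+1}\leftarrow\lfloor U_{j+1}P_j\rfloor$. If $j=31$, run a round of Lemma 3 with $A=\lfloor P_k\rfloor$, removing the dissolved blocks and adding the new block if there is one.
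4. Set $U_1,\dots,U_j$ to $I$ and refresh the matrices of Section 3.4.

Initialization is a rebuild of order $k$, with all $U_j=I$, whose pool is the input matrix.

**Theorem 4.** *Let the operations be chosen adaptively. With probability at least $1-1/\Lambda$, the following hold until the first overflow.*

- *Queries are answered exactly for $X_t$, and (2) holds for every $t\ge0$.*
- *Get and Gram take $O(n^2)$ word operations. The whole of $X_t^TX_t$ can be obtained in $O(n^{2.81})$.*
- *Set and light Mult take $O(n^2)$ amortized word operations. General Mult takes $O(n^{2.81})$ amortized.*
- *Initialization takes $O(Dn^2)$ word operations, and the memory is $O(Dn)$ words.*

*The constants do not depend on $D$, $n$ or $\Lambda$.*

*Proof.* The case $D<3n$ is immediate, so assume $D\ge3n$. Exactness of the answers follows from the representation and (5).

**Sizes of the levels.** Let $N_j$ be the number of rows in levels $0,\dots,j$. An update increases $N_j$ by 0 or 1. The only event that lowers $N_j$ is a rebuild that sets it to exactly $m_1+\dots+m_j$, and every rebuild of order greater than $j$ sets it to this value. So the pool is always large enough for step 2.

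After a rebuild of order at least $j$, level $j$ has at least $3\tau_j$ rows from one dithered pool. It loses at most $\tau_j$ of them before the next such rebuild, and so always has at least $2n$. Level 0 has at most $n$ rows.

Since $f\ge2$, we have $m_1+\dots+m_j\le6\tau_j$. After initialization, a pool of order $j$ therefore has $O(f\tau_j)$ rows, apart from those of dissolved blocks:

- if $j<k$, then $N_j\le6\tau_j+\tau_{j+1}$;
- if $j=k<31$, then $D<6\tau_{k+1}$;
- if $j=31$, then $N_j\le7\tau_j+2n$.

**Error.** We argue by induction on $t$, assuming that all ditherings so far have succeeded. The induction also shows that the represented matrix always has norm at most $2\Lambda$.

For $j\ge1$, write the represented rows of levels $j,\dots,k$ and of the archive as $C_jP_j$. Here $C_j$ is formed from the $V_i$ with $i\ge j$, the $U_i$ with $i>j$, and the archive. Between rebuilds of order at least $j$, the matrix $C_j$ only loses rows. Just after such a rebuild $P_j=I$, so $C_j$ is a submatrix of $X$. Hence $\|C_j\|\le2\Lambda$.

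We round $U_j$ only when there are no factors to its right, or when these are being reset to $I$. A rounding error $\Delta$ in $U_j$ thus changes $X$ by $C_j\Delta$, of norm at most $2\Lambda n\delta$. The same bound holds for rounding $P_k$ in step 3. Rounding $V_0$ contributes at most $n\delta$. Dithering the pool contributes at most $\Lambda^{-3}\sqrt{Dn}\le\Lambda^{-2}$.

For the archive we first check (4). Inequality (3), applied to level $k$, gives $\|A\|\le2\Lambda^{15}+n\delta\le\Gamma$. A remaining block has at least $2n$ rows from one dithered pool, and

$$\|Z_iM_iA\|\le2\Lambda+2\Lambda n\delta\le3\Lambda.$$

Lemma 2(a) gives $\|M_iA\|\le3\Lambda^{15}\le\Gamma$. So Lemma 3 applies. There are at most $\Lambda$ blocks, each with $\|Z_i\|\le3\Lambda$, so the errors of the round change $X$ by at most $3\Lambda^2/\Gamma$.

These contributions add up to less than $1/\Lambda$. This proves (2), and in the absence of overflow it preserves the bound $2\Lambda$.

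**Word length.** Once the update or rebuild that assigns $U_j$ is complete, $U_j=P_j$. So $\|U_j\|\le2\Lambda^{15}$ by (3). Its entries are multiples of $\delta$, and hence short. The stored rows are short, and so are $Y_i$ and $R_g$ by Lemma 3. Everything else in Algorithm 1 is a sum of products of boundedly many of these.

**Probability.** Each dithering uses fresh randomness, so Lemma 2 applies conditionally on the past. Part (a) is used at most $\Lambda$ times and part (b) at most $5n^2\Lambda$ times. The probability of any failure is at most $\Lambda^{-2}+5\Lambda^3/\Gamma\le1/\Lambda$.

**Time.** In a rebuild of order $j$ we process the pool in groups of $n$ rows with Strassen's algorithm. Computing the rows and their Gram matrices costs

$$O(f\tau_jn^{1.81})=O(\tau_jn^2),$$

because $1/6+1.81<2$. Such a rebuild occurs at most once per $\tau_j$ updates, and there are at most 31 orders.

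A rebuild of order 31 has three further costs. The round costs $O(n^8)$ amortized. Correcting $F_g$ for each added, removed or rewritten item, and recomputing $Q_*$, costs $O(n^5)$ amortized. Dissolving a block costs $O(n^3)$, and at most one block is created per round. Since $\tau_{31}\ge n^6$, all three amount to $O(n^2)$ per update.

Initialization costs $O(Dn^2)$ by the same estimates, since $D\ge n^6$ whenever there is an archive.

**Memory.** Rows are kept in an array indexed by $c$, with a label and list pointers for their level or block. There are at most $D/2n$ blocks, each needing $O(n^2)$ further words. The $O(n^4)$ overhead of the archive is $O(Dn)$. ∎

Strassen's algorithm is needed in the rebuilds only to absorb the factor $f$. With classical multiplication, taking $f=\lceil n^\alpha\rceil+1$ and $\lceil5/\alpha\rceil+1$ levels gives $O(n^{2+\alpha})$ for Set and light Mult, for any fixed $\alpha>0$.

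### 3.6 Extension to spherical losses and to other optimizers

Let $X$ hold the weights and all optimizer buffers with $D$ rows, side by side. A training step has a set $\mathcal K$ of *active* rows, namely the support of its targets. Write $\bar X$ for the other rows.

Call the step *rotation-equivariant* if, for every orthogonal $O$, replacing $\bar X$ by $O\bar X$ replaces $\bar X^{\rm new}$ by $O\bar X^{\rm new}$ and leaves all other results of the step unchanged. A standard argument from invariant theory shows that such steps use only our four operations.

**Lemma 5.** *A rotation-equivariant step satisfies $\bar X^{\rm new}=\bar XA$, where $A$ and the other results depend on $X$ only through $X^TX$ and the active rows.*

*Proof.* The reflection through the column space of $\bar X$ fixes $\bar X$, so it also fixes $\bar X^{\rm new}$. The columns of $\bar X^{\rm new}$ therefore lie in that space, and we may take $A=\bar X^+\bar X^{\rm new}$, where $\bar X^+$ is the pseudoinverse. This $A$ is unchanged when $\bar X$ is replaced by $O\bar X$. Two matrices of the same shape with equal Gram matrices differ by such an $O$. Finally, $\bar X^T\bar X$ is determined by $X^TX$ and the active rows. ∎

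**Theorem 6.** *Let $B\ge1$ and $0<\varepsilon\le1$. Consider $T$ rotation-equivariant steps with at most $K$ active rows each. Assume that, along the computed run:*

- *the state before and after each exact step, and a multiplier $A$ for that step, have norm at most $B$;*
- *a routine, given the active rows and the Gram matrix, returns short approximations of $A$ and of the new active rows, each within $\varepsilon/(4B)$ in norm.*

*Then, with words of $O(\log(DnTB/\varepsilon))$ bits and with probability at least $1-\varepsilon$, every computed state is within $\varepsilon$ of the exact step applied to the previous computed state.*

*After initialization, a step costs $O(Kn^2+n^{2.81})$ amortized word operations, plus the routine. The term $n^{2.81}$ disappears if the routine needs only $O(K)$ Gram–vector products and returns a light multiplier.*

*Proof.* Take $\Lambda\ge2^{10}B^2DnT(K+1)/\varepsilon$. In each step, make the queries and run the routine. Then call Mult once, and call Set on each active row. All intermediate matrices have norm at most $5B^2$, so there is no overflow. The approximate multiplier and the approximate active rows each contribute at most $\varepsilon/4$. Overwriting rows does not amplify earlier perturbations, so those of Theorem 4 contribute at most $(K+1)/\Lambda\le\varepsilon/2$. ∎

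In the applications below, the learning rates, hidden vectors, targets and loss derivatives are also assumed to be bounded by $B$. We count the evaluation of a scalar function, such as the loss, a derivative or a square root, as one operation.

**Spherical losses.** These have the form $L=\ell(q,s,o_{\mathcal K},y_{\mathcal K})$, where $q=\|o\|^2$, $s=u^To$, and $u$ is the all-ones vector [2]. They include the log-spherical and log-Taylor softmax [17] and the Z-loss [18]. Their gradient is

$$\nabla_o=2\ell_q\,o+\ell_s\,u+g,\qquad g\text{ supported on }\mathcal K.$$

Take $X=[W\ \ u]$. Two Gram queries and $K$ row queries give $L$ and $\nabla_h=W^T\nabla_o$. An inactive row is mapped by

$$(w,\ u_c)\mapsto\big(w-\eta(2\ell_q\,wh+\ell_su_c)h^T,\ u_c\big),$$

which is light. The cost is therefore **$O(Kd^2)$ per example**, whatever the sign of $\ell_q$.

The column $u$ is perturbed like the others. Since each step maps it to itself, running Theorem 6 at accuracy $\varepsilon/(T+1)$ keeps it within $\varepsilon$ of the all-ones vector. This is part of the backward error.

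**Momentum, weight decay and weight averaging.** Each buffer adds $d$ columns, and an inactive row is still updated linearly in $O(d)$ operations. The cost remains $O(Kd^2)$.

**Muon.** With momentum matrix $M$, the Newton–Schulz iterations of Muon [11] produce a direction of the form $M\varphi(M^TM)$, so the step is rotation-equivariant. With a fixed number of iterations, and a normalizing denominator of at least $1/B$, the routine needs $O(1)$ products of small matrices beyond the gradient computation. A minibatch of $m$ examples with one-hot targets then costs $O(md^2+d^3)$. This is $O(d^2)$ per example once $m\ge d$.

For the original problem of [1], no assumption on the computed run is needed, and we also get a forward error bound.

**Corollary 7.** *Consider $T$ steps of (1) with $0\le\eta\|h\|^2\le1$. Suppose the initial weights and all $\eta$, $h$, $y$ are short and have norm at most $B$. With words of $O(\log(DdTB/\varepsilon))$ bits and probability at least $1-\varepsilon$, a step costs $O(Kd^2)$ amortized word operations, and the weights stay within $\varepsilon$ of the infinite-precision iterates on the same sequence of pairs $(h,y)$.*

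*Proof.* We have $\|I-2\eta hh^T\|\le1$, so errors are never amplified. Run Theorem 6 at accuracy $\varepsilon/(T+1)$. The total error is at most $\varepsilon$, and by induction all states have norm at most $B+2TB^3+1$. This is the bound that the theorem requires. ∎

## 4 Conclusion and future work

The aim of [1], a full gradient step at a cost independent of the output size, can be met in finite precision, in amortized word operations and for runs with polynomially bounded norms. This does not depend on conditioning, and it holds for rotation-equivariant optimizers in general.

The result is theoretical. We report no experiments, and the constants in the running time and word length are large. The guarantee is normwise, so exact zeros are not preserved. The standard softmax and coordinatewise optimizers such as Adam are not rotation-equivariant and are not covered.

Our cost of $O(Kd^2)$ matches the exact-arithmetic count $O(d^2+Kd)$ of [1] only for bounded $K$, which includes classification. We leave open whether that count can be reached stably for large $K$, and whether Theorem 4 has a deterministic or worst-case version.

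## References

[1] P. Vincent, A. de Brébisson, X. Bouthillier. Efficient exact gradient update for training deep networks with very large sparse targets. NIPS, 2015. arXiv:1412.7091.

[2] P. Vincent, A. de Brébisson, X. Bouthillier. Exact gradient updates in time independent of output size for the spherical loss family. arXiv:1606.08061, 2016.

[3] M. Brand. Fast low-rank modifications of the thin singular value decomposition. *Linear Algebra Appl.* 415, 2006.

[4] H. Deng, Y. Yang, J. Li, C. Chen, W. Jiang, S. Pu. Fast updating truncated SVD for representation learning with sparse matrices. arXiv:2401.09703, 2024.

[5] Y. T. Lee, A. Sidford. Efficient accelerated coordinate descent methods and faster algorithms for solving linear systems. FOCS, 2013.

[6] H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NIPS, 2016.

[7] E. Anand, J. van den Brand, M. Ghadiri, D. Zhang. The bit complexity of dynamic algebraic formulas and their determinants. ICALP, 2024.

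[8] J. L. Bentley, J. B. Saxe. Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms* 1, 1980.

[9] A. C. Yao. Space-time tradeoff for answering range queries. STOC, 1982.

[10] N. Alon, B. Schieber. Optimal preprocessing for answering on-line product queries. Technical report, Tel Aviv University, 1987.

[11] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. Online note, 2024.

[12] T. T.-K. Lau, W. Su. Symmetry-compatible principle for optimizer design: embeddings, LM heads, SwiGLU MLPs, and MoE routers. arXiv:2605.18106, 2026.

[13] V. Strassen. Gaussian elimination is not optimal. *Numer. Math.* 13, 1969.

[14] J. Demmel, I. Dumitriu, O. Holtz. Fast linear algebra is stable. *Numer. Math.* 108, 2007.

[15] A. Sankar, D. A. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.

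[16] M. Fickus, D. G. Mixon. Numerically erasure-robust frames. *Linear Algebra Appl.* 437, 2012.

[17] A. de Brébisson, P. Vincent. An exploration of softmax alternatives belonging to the spherical loss family. arXiv:1511.05042, 2015.

[18] A. de Brébisson, P. Vincent. The Z-loss: a shift and scale invariant classification loss belonging to the spherical family. arXiv:1604.08859, 2016.

[19] E. H. Bareiss. Sylvester's identity and multistep integer-preserving Gaussian elimination. *Math. Comp.* 22, 1968.

# Appendix

## A Detailed proof of the dithering lemma

Let $x$ be a vector of length at most $n$, dithered at scale $\theta$, and let $z$ be a fixed unit vector. Some coordinate satisfies $|z_p|\ge n^{-1/2}$. Given the other coordinates of $x$, the event $|\langle x,z\rangle|\le a$ confines $x_p$ to an interval of length at most $2a\sqrt n$. Hence, for $a\ge\delta$,

$$\Pr\big[\,|\langle x,z\rangle|\le a\,\big]\le(2a\sqrt n+\delta)/\theta\le3a\sqrt n/\theta. \tag{6}$$

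**Part (a).** Let $\sigma=\Lambda^{-14}$. The dithered matrix has norm at most $3\Lambda$. Take a $\sigma/(3\Lambda)$-net of the unit sphere of $\mathbb R^n$ with at most $(9\Lambda/\sigma)^n$ points. If some $2n$ rows have $\sigma_{\min}<\sigma$, then some net point has inner product at most $2\sigma$ in modulus with each of them. The rows are independent, and there are at most $\Lambda^{2n}$ ways to choose them. By (6), the probability of this is at most

$$\Lambda^{2n}\Big(\frac{9\Lambda}{\sigma}\Big)^n\Big(\frac{6\sigma\sqrt n}{\theta}\Big)^{2n}=\Big(\frac{324\,n\Lambda^3\sigma}{\theta^2}\Big)^n\le(324\Lambda^{-4})^n\le\Lambda^{-3}.$$

Adding rows cannot decrease $\sigma_{\min}$, so larger submatrices are covered too.

**Part (b).** Let $\sigma=\Gamma^{-10}$. If $\sigma_{\min}<\sigma$, some column is within $\sigma\sqrt n$ of the span of the others. Condition on the other columns and apply (6) to a unit vector orthogonal to them. A union bound over the columns gives probability at most $3n^2\sigma/\theta\le\Gamma^{-1}$. ∎

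## B Details of the archive: proof of Lemma 3

### B.1 When $(6n^2)^n>\Gamma$

Here $\log_2\Lambda<3n^2$, so the logarithmic method [8] is affordable.

After round $t$, split $\{1,\dots,t\}$ into intervals of decreasing length according to the binary expansion of $t$. A group consists of the remaining items that were added during one interval. Empty groups are discarded.

In round $t$, each item of the last interval gets as $Y_i$ its target, dithered at scale $\Gamma^{-8}$, and that group gets $R_g=I$. Every other group gets $R_g\leftarrow\lfloor R_gA\rfloor$.

We have $\|Y_i\|\le2\Gamma$. The error of an item is thus at most $\max(n\Gamma^{-8},2\Gamma n\delta)\le\Gamma^{-1}$. Any item of group $g$ gives

$$\|R_g\|\le\|Y_iR_g\|/\sigma_{\min}(Y_i)\le2\Gamma^{11},$$

so all entries are short.

There are at most $1+3n^2$ groups. An item is written at most $1+3n^2$ times, because its interval at least doubles at each rewriting. A round therefore costs $O(n^5)$ amortized, and the $R_g$ occupy $O(n^4)$ words.

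### B.2 When $(6n^2)^n\le\Gamma$: the construction

For a matrix $N$ with $r$ columns, let $N_{-p}$ be $N$ without column $p$. For $z\in[-1,1]^r$ with $z_p=1$, let $J(z)$ be the $(r-1)\times r$ matrix whose column $p$ is $-(z_j)_{j\ne p}$ and whose other columns form the identity. Then

$$N_{-p}J(z)=N-Nz\,e_p^T,\qquad\|J(z)\|\le\sqrt r. \tag{7}$$

So a column can be dropped at the price of an error $\|Nz\|$.

We use nested stages $S_0,\dots,S_n$. An item in $S_r$ has there a *value* in $\mathbb R^{n\times r}$. Stage $S_0$ does nothing. For $r\ge1$, stage $S_r$ holds an invertible $r\times r$ matrix $U$ and a matrix $J=J(z)$, initially $I$ and $J(e_1)$. Its items are of two kinds.

- A *resident* is stored as an $n\times r$ matrix $Y_i$ and has value $Y_iU$. It is marked *old* or *recent*.
- An item of $S_{r-1}$, with value $M'$ there, has value $M'J$ in $S_r$.

In each round $S_r$ receives an $r\times r$ multiplier $A$ and some *arrivals* with prescribed targets. An item already present with value $M$ has target $MA$. We write $N_i$ for targets. Removed items are unlinked beforehand. The round begins by passing the given multiplier, and the new item if any, to $S_n$.

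**Algorithm 2: one round of $S_r$.**

1. Let $U'=UA$. Declare a *collapse* if $U'$ is singular, or if some entry of $U'^{-1}$ exceeds $\kappa=\Gamma^8$ in modulus.
2. Choose $z^*\in[-1,1]^r$ with some $z^*_p=1$, as follows.
   - In a collapse, rescale a null vector of $U'$, or a column of $U'^{-1}$ containing such an entry. Then $\|U'z^*\|\le1/\kappa$.
   - Otherwise, rescale a null vector of the $(r-1)\times r$ matrix $JA$.

   Let $z=\lfloor z^*\rfloor$.
3. Run a round of $S_{r-1}$ with multiplier $(JA)_{-p}$. In a collapse, all old residents of $S_r$ become arrivals of $S_{r-1}$, with targets $(N_i)_{-p}$. Then set $J\leftarrow J(z)$.
4. If no old resident is left, *restart*. That is, set $U\leftarrow I$, and turn every recent resident and every arrival into an old resident whose $Y_i$ is $N_i$ dithered at scale $\Gamma^{-8}$. Otherwise set $U\leftarrow\lfloor U'\rfloor$, and make each arrival a recent resident with $Y_i=\lfloor N_iU^{-1}\rfloor$.

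Every collapse is followed by a restart in the same round.

Write $U^{(r)}$ and $J^{(r)}$ for the matrices of $S_r$. After the round, a resident of $S_r$ is reported as $M_i=Y_iR_r$, where

$$R_r=\big\lfloor U^{(r)}J^{(r+1)}\cdots J^{(n)}\big\rfloor.$$

Both factors are padded with zeros to size $n\times n$. Items of $S_0$ are reported as zero.

### B.3 Norms

We prove the bounds of this subsection and the next together, by induction on the round. The *error* of an item in a stage is its new value minus its target.

All targets have norm at most $2\Gamma$. In $S_n$ this follows from (4), because the values and reported matrices of the previous round differ by at most $\Gamma^{-9}$, as shown below. In lower stages it holds because an item with target $N$ in $S_r$ has target $N_{-p}$ in $S_{r-1}$.

If there is no restart, there is no collapse, so $\|U'^{-1}\|\le n\kappa$. There is also an old resident, for which $Y_iU'=N_i$ and $\sigma_{\min}(Y_i)\ge\Gamma^{-10}$. Hence $\|U'\|\le2\Gamma^{11}$. Allowing for rounding, after every round we have

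$$\|U^{-1}\|\le2n\kappa,\qquad\|U\|\le3\Gamma^{11},\qquad\|Y_i\|\le\begin{cases}3\Gamma&\text{if old,}\\ \Gamma^{10}&\text{if recent.}\end{cases} \tag{8}$$

It follows that reported matrices are within $\Gamma^{10}n\delta\le\Gamma^{-9}$ of the values in $S_n$. Also $\|R_r\|\le3\Gamma^{11}n^{n/2}+1\le\Gamma^{13}$, so all reported factors are short.

### B.4 Errors

Fix an item. Let $E^r_t$ be its error in $S_r$ in round $t$. Let $e_r=\sum_t\|E^r_t\|$, summed over the rounds so far in which the item belongs to $S_r$. Then $e_0=0$.

If the item ends round $t$ as a resident of $S_r$, its error comes from dithering, from rounding $U'$, or from rounding $N_iU^{-1}$. By (8), each of these is at most $\Gamma^{-7}$.

Otherwise the item ends the round in $S_{r-1}$. If $N$ is its target in $S_r$, then (7) gives

$$E^r_t=-Nz\,e_p^T+E^{r-1}_tJ(z).$$

Since $\|N(z-z^*)\|\le2\Gamma\sqrt n\,\delta\le\Gamma^{-7}$,

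$$\|E^r_t\|\le a_t+\|Nz^*\|,\qquad\text{where }a_t=\sqrt n\,\|E^{r-1}_t\|+\Gamma^{-7}. \tag{9}$$

We bound $\|Nz^*\|$ in three cases.

*No collapse.* The item was already in $S_{r-1}$, so $N=M'JA$ and $Nz^*=0$.

*A collapse, and the item was an old resident.* Then $N=Y_iU'$, so $\|Nz^*\|\le3\Gamma/\kappa=3\Gamma^{-7}$.

*A collapse, and the item was already in $S_{r-1}$.* Let $t_0<t$ be the last restart of $S_r$. Items move down only in restart rounds, so this item has been in $S_{r-1}$ since the end of round $t_0$. No round $s$ with $t_0<s<t$ has a collapse, so $\|E^r_s\|\le a_s$ in those rounds.

Let $M_s$ be the item's value in $S_r$ after round $s$. Let $U_s$ be the matrix $U$ at that time, and put $H_s=M_sU_s^{-1}$. For $t_0<s<t$ we have

$$M_s=M_{s-1}A_s+E^r_s,\qquad U_s=U_{s-1}A_s+\Delta_s,\qquad\|\Delta_s\|\le n\delta.$$

Therefore

$$H_s=H_{s-1}(I-\Delta_sU_s^{-1})+E^r_sU_s^{-1}.$$

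The multipliers have cancelled from this recurrence. By (8), $\|\Delta_sU_s^{-1}\|\le\Gamma^{-11}$, and $(1+\Gamma^{-11})^\Lambda\le2$. Also $U_{t_0}=I$, so $\|H_{t_0}\|=\|M_{t_0}\|\le3\Gamma$ by the induction hypothesis. Hence

$$\|H_{t-1}\|\le6\Gamma+4n\kappa\sum_{t_0<s<t}a_s.$$

Now $N=H_{t-1}U'$ and $\|U'z^*\|\le1/\kappa$, so

$$\|Nz^*\|\le6\Gamma^{-7}+4n\sum_{t_0<s<t}a_s.$$

The intervals $(t_0,t)$ of different collapses are disjoint. Summing (9) and the resident errors over at most $\Lambda$ rounds gives

$$e_r\le(1+4n)\sum_ta_t+7\Lambda\Gamma^{-7}\le5n^2e_{r-1}+\Gamma^{-6}.$$

Thus $e_r\le(6n^2)^r\Gamma^{-6}\le\Gamma^{-5}$ for all $r\le n$. In particular all values have norm at most $3\Gamma$, which closes the induction.

Finally, we pass from values to reported matrices, before and after the round. Each reported matrix is within

$$\Gamma\cdot\Gamma^{-9}+\Gamma^{-5}+\Gamma^{-9}\le\Gamma^{-1}$$

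of its target.

### B.5 Cost

There are at most $n+1$ groups. In each stage an item is written at most twice, once as recent and once as old. It is therefore dithered at most $n$ times and changed $O(n)$ times. Old and recent residents are kept in linked lists, and a target is computed only at the moment its item is written.

The multipliers passed down the stages are kept exactly, and their entries have $O(n)$ words. Fraction-free elimination [19] computes the required inverses and null vectors in $O(n^3)$ arithmetic operations on integers of $O(n^2)$ words. This is $O(n^7)$ word operations per stage, and writing an item costs no more.

A round visits $n$ stages and adds at most one item, so it costs $O(n^8)$ amortized. The working memory is $O(n^4)$ words, and each item occupies $O(n^2)$. ∎
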